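\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,tikz}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=\textnormal{(\roman*)},leftmargin=2.2em,nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
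\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Linear inapproximability of short circuit walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{monotone circuit walk} reaches the optimum of a linear program by maximal improving moves along circuits, a set of directions that includes the edge directions used by the simplex method. Black, N\"obel, and Steiner proved that for every $\eps>0$ a shortest such walk is \NP-hard to approximate within a factor of $m^{1-\eps}$, where $m$ is the number of inequalities, and that this holds already for polygons.

We raise the factor to $(1-\eps)m$. For simple polytopes with $m$ facets and dimension at most $m^{\eps}$, it is \NP-hard to tell whether one circuit move reaches an optimum or every circuit walk needs more than $(1-\eps)m$ moves. Without simplicity, the same gap holds for paths along edges. The dimension has to grow for such a result, and we determine what happens when it does not. In each fixed dimension the factor $\eps m$ can be achieved for every $\eps>0$, while no factor $m/f(m)$ with $f$ computable, nondecreasing and unbounded can be achieved unless $\mathsf{FPT}=\mathsf{W}[1]$. We also show that the $m^{1-\eps}$ bound for polygons persists when the constraint matrix has integer entries of absolute value at most $2m$.
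\end{abstract}

\section{Introduction}

The simplex method reaches the optimum of a linear program by following edges of the feasible region. Circuit augmentation schemes have more freedom. In a polytope $P=\{\by\in\R^d\colon A\by\le\bb\}$ with $m$ inequalities, they may move along any \emph{circuit}, that is, any nonzero vector annihilated by $d-1$ linearly independent rows of $A$. Each move continues until the boundary stops it. A sequence of such moves is a \emph{circuit walk}, and it is \emph{monotone} if every move improves the objective. Every path in the graph of $P$ is a circuit walk, but a circuit walk may also cut through the interior.

Short walks of this kind always exist. Borgwardt, Finhold, and Hemmecke~\cite{BFH} proposed the Hirsch bound $m-d$ for circuit walks. Natura~\cite{Nat} recently proved that $O(m^2\log m)$ monotone moves suffice, and that they can be found efficiently once an optimum is known. Finding a walk that is nearly shortest for the instance at hand is a different matter.

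\begin{mdframed}
\textsc{Shortest Monotone Circuit Walk}

\noindent\textbf{Input:} A rational polytope $P=\{\by\in\R^d\colon A\by\le\bb\}$ with $m$ inequalities, a vertex $\bs$, and an objective $\bc\in\mathbb{Q}^d$.

\noindent\textbf{Task:} Find a $\bc$-monotone circuit walk of minimum length from $\bs$ to a $\bc$-maximal point.
\end{mdframed}

We write $d^P_\bc(\bs)$ for this minimum.\footnote{One may also insist that the walk end in an optimal \emph{vertex}. All our hardness results hold under both conventions: our short walks end in vertices, and our lower bounds apply to all optimal points.} De Loera, Kafer, and Sanit\`a~\cite{DKS} showed that it is \NP-hard to decide whether one move suffices, which excludes approximation factors below $2$. Cardinal and Steiner~\cite{CS} excluded all constant factors. The strongest bound so far is due to Black, N\"obel, and Steiner~\cite[Theorem~2]{BNS}, who proved \NP-hardness of the factor $m^{1-\eps}$ for every $\eps>0$, even for polygons.

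Paths in the graph of a polytope have seen parallel progress. Shortest paths on simple polytopes are \NP-hard to compute, by work of Black and Steiner~\cite{BS} and of Dorfer~\cite{Dor}. Cardinal et al.~\cite{CMS} obtained logarithmic inapproximability for monotone paths on $0/1$-polytopes. For perfect matching polytopes, a recent preprint~\cite{PM} separates distance $2$ from distance $N^{1-\eps}$, where $N$ is the size of the graph. All of these bounds fall short of the number of inequalities by a polynomial factor.

\subsection*{Our results.}

\paragraph*{A linear gap.} Our main result removes this polynomial loss. It is hard to distinguish a single move from essentially the full Hirsch bound.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$. Given a simple polytope $P$ of dimension at most $m^\eps$, described by its $m$ facet inequalities, together with a vertex $\bs$ and an objective $\bc$, it is \NP-hard to distinguish between the following cases.
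\begin{enumerate}
\item One $\bc$-monotone circuit move leads from $\bs$ to a $\bc$-maximal vertex.
\item Every circuit walk, monotone or not, from $\bs$ to a $\bc$-maximal point has length greater than $(1-\eps)m$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every $\eps\in(0,1)$, \textsc{Shortest Monotone Circuit Walk} is \NP-hard to approximate within a factor of $(1-\eps)m$, even on simple polytopes with $m$ facets.
\end{corollary}

\paragraph*{Paths along edges.} If degeneracy is allowed, the single move can be made an edge. This widens the gap of one versus two in~\cite{DKS} to one versus $(1-\eps)m$.

\begin{theorem}\label{thm:edges}
Fix $\eps\in(0,1)$. Given a polytope described by its $m$ facet inequalities, a vertex $\bs$ and an objective $\bc$, it is \NP-hard to distinguish the case that $\bs$ has an improving $\bc$-maximal neighbor from case~\textnormal{(ii)} of Theorem~\ref{thm:main}. Hence shortest edge paths to an optimum, monotone or not, are \NP-hard to approximate within a factor of $(1-\eps)m$.
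\end{theorem}

\paragraph*{Polygons with small matrices.} The polygons of~\cite{BNS} store subset sum data in their slopes, so their constraint matrices have exponentially large entries. Our method shows that this is not the source of the hardness.

\begin{theorem}\label{thm:polygons}
Fix $\eps\in(0,1)$. For polygons $P$ with $m$ edges it is \NP-hard to distinguish $d^P_\bc(\bs)\le m^\eps$ from $d^P_\bc(\bs)\ge m/2-m^\eps$, even if $\bc=(0,-1)^\top$ and the entries of $A$ are integers of absolute value at most $2m$.
\end{theorem}

Applied with $\eps/2$, this contains the main theorem of~\cite{BNS}. The constant $1/2$ is optimal, and the right-hand side cannot be made small as well.\footnote{A $\ast$ indicates that the proof is in Appendix~\ref{sec:deferred}.}

\begin{remark}[$\ast$]\label{rem:polygons}
In a polygon with $m$ edges we always have $d^P_\bc(\bs)\le(m+1)/2$. If $A$, $\bb$ and $\bc$ are integral with entries of absolute value $m^{O(1)}$, then $d^P_\bc(\bs)=O(\log m)$.
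\end{remark}

\paragraph*{The threshold in fixed dimension.} Unlike the result of~\cite{BNS}, Theorem~\ref{thm:main} lets the dimension grow. This is unavoidable, as the first part of our last result shows.

\begin{theorem}\label{thm:threshold}
Fix $d\ge2$, and consider \textsc{Shortest Monotone Circuit Walk} in dimension $d$.
\begin{enumerate}
\item For every constant $C>0$, some polynomial-time algorithm achieves the factor $\max\{1,m/C\}$.
\item Unless $\mathsf{FPT}=\mathsf{W}[1]$, no polynomial-time algorithm achieves the factor $\max\{1,m/f(m)\}$ for any computable, nondecreasing and unbounded $f\colon\mathbb{N}\to\mathbb{N}$.
\end{enumerate}
\end{theorem}

For $d=2$, part~(i) is~\cite[Remark~4]{BNS}. For larger $d$ we obtain it by adapting Natura's argument. Part~(ii) is not stated in~\cite{BNS}, although it could also be derived from the reduction given there.

\paragraph*{Organization.} Section~\ref{sec:overview} introduces the building block behind all our lower bounds, states two reductions, and derives the theorems above from them. Section~\ref{sec:formal} contains the constructions and their analysis.

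\section{Overview of the proofs}\label{sec:overview}

We first fix terminology, following~\cite{DKS,BNS}.

\begin{definition}
Let $P=\{\by\in\R^d\colon A\by\le\bb\}$ be a polytope, and let $A_i$ denote the $i$-th row of $A$.
\begin{enumerate}
\item The \emph{slack} of inequality $i$ at $\by$ is $\sigma_i(\by)=b_i-A_i\by$.
\item A \emph{circuit} is a nonzero vector in the kernel of $d-1$ linearly independent rows of $A$.
\item A \emph{circuit move} goes from $\by\in P$ to $\by'=\by+\alpha\bg$, where $\bg$ is a circuit and $\alpha>0$ is maximal subject to $\by'\in P$. It is \emph{$\bc$-monotone} if $\bc^\top\bg>0$. The \emph{length} of a circuit walk is its number of moves.
\item Inequality $i$ \emph{blocks} this move if $A_i\bg>0$ and $\sigma_i(\by')=0$.
\end{enumerate}
\end{definition}

Every move is blocked by at least one inequality. Our reductions start from a \emph{set system} $(U,\cS)$, where $\cS$ consists of $N$ distinct nonempty subsets of a finite set $U$. A \emph{cover} is a subfamily with union $U$, and it is \emph{exact} if its members are disjoint. A \emph{fractional exact cover} is a vector $\mu\in\R^{\cS}_{\ge0}$ with $\sum_{S\ni u}\mu_S=1$ for all $u\in U$. Its \emph{weight} is $\sum_S\mu_S$. We use three known results.

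\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item \textnormal{(\cite{BGLR}, see also~\cite{ABSS})} For every constant $C>1$, given $(U,\cS)$ and an integer $K\ge1$, it is \NP-hard to distinguish whether there is an exact cover by $K$ sets or no cover by at most $CK$ sets.
\item \textnormal{(\cite{GJ})} Deciding whether a system of three-element sets has an exact cover is \NP-hard.
\item \textnormal{(\cite{DF})} Deciding whether a graph has $K$ vertices whose closed neighborhoods partition its vertex set is $\mathsf{W}[1]$-hard with parameter $K$.
\end{enumerate}
\end{theorem}

Our building block is a sequence of ever flatter simplicial cones, each of which cuts off the tip of the previous one. Let $r\ge2$, and write points of $\R^r$ as $\bx=(\bw,z)$ with $\bw\in\R^{r-1}$. Put $f_i(\bw)=w_i$ for $i<r$ and $f_r(\bw)=-(w_1+\dots+w_{r-1})$.

\begin{definition}
Let $\ell\ge1$ and $0<\eta<1$. The \emph{funnel} with $\ell$ levels consists of the $r\ell$ inequalities
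\[
\ba_h^\top\bx:=f_i(\bw)-(4j-1)z\le\eta^h,\qquad\text{where } h=r(j-1)+i,\quad i\in[r],\ j\in[\ell].
\]
We call $j$ the \emph{level} of inequality $h$, and write $\theta_j=\eta^{r(j-1)+1}$ for the largest right-hand side on level $j$.
\end{definition}

The following theorem says that each level costs $r-1$ moves, unless the starting point is in special position. It applies to polytopes of any dimension that map into the funnel.

\begin{theorem}\label{thm:funnel}
There is a polynomial $\pi$ with the following property. Let $P=\{\by\colon A\by\le\bb\}$ be a polytope, let $\bs\in P$, and let
\[
\bx(\by)=(\bw(\by),z(\by))=\bx^0+X(\by-\bs)
\]
be an affine map to $\R^r$. Suppose that $A$, $X$ and $\bx^0$ are rational of total encoding length at most $L$, that $0<\eta\le2^{-\pi(L)}$, and that
\begin{enumerate}
\item $z\ge0$ on $P$, and $A\by\le\bb$ includes the inequalities $\ba_h^\top\bx(\by)\le\eta^h$ for all $h\in[r\ell]$;
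\item $\bx^0\notin\operatorname{span}\{X\bg_1,\dots,X\bg_{r-1}\}$ for all circuits $\bg_1,\dots,\bg_{r-1}$.
\end{enumerate}
Let $W$ be a circuit walk of positive length from $\bs$ to a point with $z=0$, such that
\begin{enumerate}[start=3]
\item every move of $W$ that ends at a point with $z>\theta_\ell$ is blocked by a funnel inequality or by an inequality whose slack at $\bs$ is at most $\eta^{r\ell}$.
\end{enumerate}
Then $W$ has length greater than $(r-1)\ell$.
\end{theorem}

Placing a long obstacle in front of the optimum, which only a solution of the hard instance can bypass, is the strategy of~\cite{BNS}. Polygons with long circuit walks go back to~\cite{BDF}. The shape of the funnel is close to the towers of Frieze and Teng~\cite{FT}, and especially to the cyclic silos of Black and Steiner~\cite{BS}, which force $r-1$ \emph{edge} steps per $r$ facets. Using the powers of one small number as right-hand sides is the classical perturbation of Charnes~\cite{Cha}. What Theorem~\ref{thm:funnel} adds is a lower bound against all circuits, of which there may be exponentially many.

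We apply it in two reductions.

\begin{theorem}\label{thm:red-high}
Fix $r\ge2$. Let $(U,\cS)$ have a fractional exact cover of weight at most $K$, where $1\le K\le N$, and let $\ell\ge1$. In time polynomial in $|U|$, $N$ and $\ell$ one can construct the facet description of a simple polytope $P$ of dimension $KN+1$, a vertex $\bs$ and an objective $\bc$ such that:
\begin{enumerate}
\item If there is an exact cover by $K$ sets, one monotone circuit move leads from $\bs$ to a $\bc$-maximal vertex.
\item If there is no cover by at most $r^2K$ sets, every circuit walk from $\bs$ to a $\bc$-maximal point has length greater than $(r-1)\ell$.
\item $P$ has at most $r\ell+KN+2K+2$ facets.
\item $P$ has at least $\ell$ facets.
\end{enumerate}
If simplicity and \textnormal{(iv)} are dropped, one can ensure that the move in \textnormal{(i)} follows an edge.
\end{theorem}

\begin{theorem}\label{thm:red-plane}
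Given $(U,\cS)$ and $\ell\ge1$, one can construct in time polynomial in $|U|$, $N$ and $\ell$ the facet description of a polygon $P$ with $2\ell+2N+6$ edges, and a vertex $\bs$, such that $\bc=(0,-1)^\top$ has a unique maximizer and:
\begin{enumerate}
\item If there is an exact cover by $K$ sets, then $d^P_\bc(\bs)\le K+1$.
\item If there is no exact cover, then $d^P_\bc(\bs)>\ell$.
\item The entries of $A$ are integers of absolute value at most $\max\{4\ell+3,\,p^{\Delta}+1\}$, where $p$ is the $(|U|+2)$-nd prime and $\Delta=\max_{S\in\cS}|S|$.
\end{enumerate}
\end{theorem}

On the algorithmic side we need a version of Natura's bound that is linear in $m$.

\begin{theorem}[$\ast$]\label{thm:upper}
For every instance with $d\ge2$, a $\bc$-monotone circuit walk of length $O(md\log d)$ from $\bs$ to a $\bc$-maximal point can be computed in polynomial time.
\end{theorem}

The results of the introduction now follow by choosing parameters.

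\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:edges} assuming Theorem~\ref{thm:red-high}]
Let $r=\lceil2/\eps\rceil$, and take an instance of Theorem~\ref{thm:known}(i) with $C=r^2$. If $K>N$, or if linear programming shows that there is no fractional exact cover of weight at most $K$, then the instance is negative. In that case we replace it by the following fixed instance. Let $n=2r^2$ and $K=2$, let $U$ consist of the $n$-subsets of $[2n]$, and take the sets $\{u\in U\colon i\in u\}$ for $i\in[2n]$. No $n$ of these sets cover $U$, while the weights $1/n$ form a fractional exact cover of weight $2$.

Apply Theorem~\ref{thm:red-high} with $\ell=(KN+2K+2)^{\lceil1/\eps\rceil}$. By~(iii) we have $m\le(r+1)\ell$, so
\[
(r-1)\ell\ge\frac{r-1}{r+1}\,m\ge(1-\eps)m.
\]
Thus (i) and (ii) give the required gap for both variants of $P$. For the simple variant, (iv) gives $KN+1\le\ell^\eps\le m^\eps$.
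\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygons} assuming Theorem~\ref{thm:red-plane}]
Start from Theorem~\ref{thm:known}(ii), so that $\Delta=3$ and $K=|U|/3$. Since $p=O(|U|^2)$, we can choose a polynomially bounded $\ell$ with $\ell\ge p^3$, $\ell^\eps\ge|U|+N+2$ and $\ell^{1-\eps}>4$. The entries of $A$ are then at most $4\ell+3\le2m$ in absolute value. The distance is at most $K+1\le m^\eps$ if an exact cover exists. Otherwise it is at least $\ell+1=m/2-N-2\ge m/2-m^\eps>m^\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} assuming Theorems~\ref{thm:red-plane} and~\ref{thm:upper}]
For~(i), let $C_dm$ bound the length in Theorem~\ref{thm:upper}. There are at most $2m^{d-1}$ circuits up to positive scaling, so we can enumerate all walks of length at most $CC_d$ in polynomial time. Either this finds a shortest monotone walk to an optimum, or $d^P_\bc(\bs)>CC_d$ and the walk of Theorem~\ref{thm:upper} achieves the factor $m/C$.

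For~(ii), take a graph with vertex set $V$ and a parameter $K$ as in Theorem~\ref{thm:known}(iii). Let $U$ be the disjoint union of $V$ and $[K]$. Let $\cS$ consist of all sets obtained by adding one element of $[K]$ to a closed neighborhood. Every exact cover has $K$ members, and one exists if and only if the instance is positive.

Apply Theorem~\ref{thm:red-plane} with the least $\ell\ge N+K+d+1$ such that $f(\ell)\ge4(K+1)$. Pass to $P\times[0,1]^{d-2}$, with starting vertex $(\bs,\mathbf0)$ and objective $(\bc,\mathbf0)$. Each circuit of the product is supported in one factor, so the monotone walks are unchanged. The product has $m=2\ell+2N+2d+2\le4\ell$ facets. An algorithm as in~(ii) returns a walk of length at most $(K+1)\max\{1,m/f(m)\}\le\ell$ on positive instances, and a longer one on negative instances. As $\ell$ is bounded by a polynomial in $|V|$ plus a computable function of $K$, this would give $\mathsf{FPT}=\mathsf{W}[1]$.
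\end{proof}

\subsection{Overview of the reductions}

To see why the funnel is slow, think of $\eta$ as infinitesimal. The displacement of a walk is a linear combination of the initial slacks of the inequalities that have blocked it, with coefficients that do not depend on $\eta$. Its position is therefore, up to negligible terms, a polynomial in $\eta$ with vector coefficients. The key point is that the span of these coefficients always contains $\bx^0$. To get through a level, the walk has to cancel all terms produced by the earlier levels. The directions used for this must then span a space containing $\bx^0$, so there are at least $r$ of them. Consecutive levels can share one move, which leaves $r-1$ moves per level.

For Theorem~\ref{thm:red-high} we thus need a dichotomy. In a positive instance, $\bx^0$ should be parallel to the image of one circuit. In a negative instance, it should avoid the span of any $r-1$ such images. We use $K$ blocks of variables, arranged so that a circuit selects about one set from each block. Each element of $U$ receives a generic weight vector. The image of a circuit depends only on the weights of the elements it covers, whereas $\bx^0$ depends on all of them. In a negative instance, $r-1$ circuits together miss an element, and this keeps $\bx^0$ out of their span.

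For Theorem~\ref{thm:red-plane} we let the walk bounce between two sides, as in~\cite{BNS}. Our sides are not parallel, so a crossing divides the height by a number instead of shifting it; see Figure~\ref{fig:polygon}. Sets can then be encoded as products of small primes, as in the standard hardness proof for \textsc{Subset Product}~\cite{GJ}. Only an exact cover leads to a point on a side from which a circuit aims at the optimum.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.65]
\draw[thick] (0,0)--(0.5,0.08)--(1.1,0.35)--(1.8,0.9)--(4,4.5)--(2,5.5)--(0,5.9)--(-2,5.5)--(-4,4.5)--(-1.8,0.9)--(-1.1,0.35)--(-0.5,0.08)--cycle;
\draw[red,very thick] (-4,4.5)--(3.083,3)--(-2.472,2)--(0,0);
\node[left] at (-4,4.5) {$\bs$};
\node[below] at (0,0) {$\mathbf0$};
\node[right] at (2.1,5.7) {roof};
\node[right] at (3,2.5) {side};
\node[right] at (1.4,0.3) {funnel};
\end{tikzpicture}
\caption{The polygon of Theorem~\ref{thm:red-plane}, not to scale, with the walk given by an exact cover by two sets. The roof only serves to supply directions.}
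\label{fig:polygon}
\end{figure}

\section{Formal constructions and proofs}\label{sec:formal}

We prove Theorems~\ref{thm:funnel}, \ref{thm:red-high} and~\ref{thm:red-plane} in this order. Three elementary facts prepare the first proof.

\begin{observation}\label{obs:root}
Let $\Gamma\ge1$, and let $F$ be a nonzero polynomial of degree at most $H$ whose nonzero coefficients have absolute values in $[1/\Gamma,\Gamma]$. If $0<\eta\le1/(4\Gamma^2)$, then $|F(\eta)|\ge\eta^H/(2\Gamma)$.
\end{observation}
\begin{proof}
Let $h\le H$ be the lowest exponent that occurs in $F$. Its term has absolute value at least $\eta^h/\Gamma$. The higher terms contribute at most $2\Gamma\eta^{h+1}\le\eta^h/(2\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:slack}
Let $\by_0,\dots,\by_n$ be a circuit walk in $\{\by\colon A\by\le\bb\}$, with $A$ rational, and let inequality $i_p$ block the $p$-th move. Then
\[
\by_n=\by_0+\sum_{p=1}^n\sigma_{i_p}(\by_0)\,\bu_p
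\]
for rational vectors $\bu_p$ whose encoding length is bounded by a polynomial in $n$ and the encoding length of $A$, independently of $\bb$ and $\by_0$.
\end{lemma}
\begin{proof}
Scale the circuit $\bg_p$ of the $p$-th move so that $A_{i_p}\bg_p=1$. It then solves a nonsingular system formed by rows of $A$, so it has polynomial encoding length. We have $\by_p=\by_{p-1}+\sigma_{i_p}(\by_{p-1})\bg_p$. With $M_p=I-\bg_pA_{i_p}$, this reads
\[
\by_p-\by_0=M_p(\by_{p-1}-\by_0)+\sigma_{i_p}(\by_0)\bg_p.
\]
Hence $\bu_p=M_n\cdots M_{p+1}\bg_p$ works. Clearing denominators in each factor shows that this product has polynomial encoding length.
\end{proof}

\begin{observation}\label{obs:levels}
Let $\bx=(\bw,z)$ satisfy the funnel inequalities and $z\ge0$, and let $j\in[\ell]$.
\begin{enumerate}
\item If $f_i(\bw)\ge(4j+3)z$ for some $i$, then $z<\theta_j$. In particular, this holds if an inequality of level greater than $j$ is tight at $\bx$.
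\item If $z\le\theta_j$, then $\|\bx\|_\infty\le4r\ell\theta_j$.
\end{enumerate}
\end{observation}
\begin{proof}
Level $j$ gives $f_i(\bw)\le(4j-1)z+\theta_j$ for all $i$. In~(i) this yields $4z\le\theta_j$. In~(ii) it yields $f_i(\bw)\le4\ell\theta_j$ for all $i$, and the bound follows because the $f_i$ sum to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:funnel}]
Let $\bs=\by_0,\by_1,\dots$ be the points of $W$, and let $\bg_p$ be the circuit of its $p$-th move. Suppose that $W$ has length at most $(r-1)\ell$. Note that $r\ell\le L$, since $A$ has at least $r\ell$ rows.

Set $\tau_0=1$, and for $j\in[\ell]$ let $\tau_j$ be the least $p\ge1$ with $z(\by_p)\le\theta_j$. This sequence is nondecreasing and $\tau_\ell-\tau_0<(r-1)\ell$. Hence $\tau_j-\tau_{j-1}\le r-2$ for some $j\in[\ell]$. There are then at most $r-1$ indices $p$ with $\tau_{j-1}\le p\le\tau_j$. By assumption~(ii), some linear functional $\psi$ on $\R^r$ satisfies
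\[
\psi(\bx^0)=1\qquad\text{and}\qquad\psi(X\bg_p)=0\quad\text{for }\tau_{j-1}\le p\le\tau_j.
\]
We may take $\psi$ rational, with encoding length polynomial in $L$.

Put $n=\tau_{j-1}-1$ and $H=r(j-1)$, so that $\theta_j=\eta^{H+1}$. We evaluate $\psi(\bx(\by_n))$ in two ways. The moves $n+1,\dots,\tau_j$ do not change this value, so Observation~\ref{obs:levels}(ii) gives
\begin{equation}\label{eq:small}
|\psi(\bx(\by_n))|=|\psi(\bx(\by_{\tau_j}))|\le4r\ell\,\|\psi\|_1\,\eta^{H+1}.
\end{equation}

Now consider the first $n$ moves. If $j=1$ there are none. Otherwise each of them ends at a point with $z>\theta_{j-1}\ge\theta_\ell$. By assumption~(iii) and Observation~\ref{obs:levels}(i), each is blocked either by a funnel inequality with index $h\le H$, or by an inequality whose slack at $\bs$ is at most $\eta^{r\ell}\le\eta^{H+1}$. The slack of funnel inequality $h$ at $\bs$ is $\eta^h-\ba_h^\top\bx^0$. Lemma~\ref{lem:slack} therefore gives
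\begin{equation}\label{eq:expansion}
\psi(\bx(\by_n))=1+\sum_{h=1}^H\kappa_h\bigl(\eta^h-\ba_h^\top\bx^0\bigr)+e,
\qquad |e|\le\eta^{H+1}\sum_{p=1}^n|\psi(X\bu_p)|,
\end{equation}
where $\kappa_h$ is the sum of $\psi(X\bu_p)$ over those $p$ for which $i_p$ is funnel inequality $h$.

Let $F(\xi)=1+\sum_{h=1}^H\kappa_h(\xi^h-\ba_h^\top\bx^0)$. This polynomial is nonzero: either some $\kappa_h$ is nonzero, or $F=1$. Its coefficients have encoding length polynomial in $L$, and so do $\psi$ and the $\bu_p$. None of these bounds involves $\eta$. Hence there is a universal polynomial $\pi_0$ such that, with $\Gamma=2^{\pi_0(L)}$, the nonzero coefficients of $F$ have absolute values in $[1/\Gamma,\Gamma]$, and \eqref{eq:small} and \eqref{eq:expansion} imply $|F(\eta)|\le\Gamma\eta^{H+1}$.

Set $\pi=2\pi_0+2$, so that $\eta\le1/(4\Gamma^2)$. Then $|F(\eta)|\le\eta^H/(4\Gamma)$, which contradicts Observation~\ref{obs:root}.
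\end{proof}

We turn to Theorem~\ref{thm:red-high}. The generic weights can be chosen deterministically by a standard substitution, because only polynomials of constant degree will matter.

\begin{lemma}\label{lem:generic}
Fix $R\ge1$. Given positive integers $n$ and $B$, one can compute in time polynomial in $n$ and $\log B$ a rational point $\gamma\in(0,1/B]^n$ with the following property. No nonzero integer polynomial of total degree at most $R$, with coefficients of absolute value at most $B$, vanishes at $\gamma$.
\end{lemma}
\begin{proof}
Let $Q=Rn^R+1$ and $e_i=\sum_{p=0}^Ri^pQ^p$ for $i\in[n]$. These numbers are polynomially bounded in $n$. For a multiset $J$ of at most $R$ indices, the base-$Q$ digits of $\sum_{i\in J}e_i$ are the power sums $\sum_{i\in J}i^p$ for $0\le p\le R$. By Newton's identities they determine $J$. Thus the substitution $\gamma_i=\xi^{e_i}$ sends distinct monomials of degree at most $R$ to distinct powers of $\xi$. By Observation~\ref{obs:root}, we may take $\xi=1/(4B^2)$.
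\end{proof}

Fix $r$, $(U,\cS)$, $K$ and $\ell$ as in Theorem~\ref{thm:red-high}. We work in dimension $d=KN+1$, with coordinates $y_0$ and $y_{k,S}$ for $k\in[K]$ and $S\in\cS$. Set
\[
E=4\ell+r|U|,\qquad B=r!\,(dE)^{rd},\qquad R=r^2.
\]
Lemma~\ref{lem:generic} with $n=(r-1)|U|$ provides a weight vector $\gamma_u\in(0,1/B]^{r-1}$ for each $u\in U$. Write $\gamma(S)=\sum_{u\in S}\gamma_u$, and note that $\gamma(U)\in(0,1]^{r-1}$. Define $\bx(\by)=(\bw(\by),z(\by))$ by
\[
\bw(\by)=\gamma(U)-\sum_{k,S}y_{k,S}\,\gamma(S),\qquad z(\by)=1-y_0.
\]
With $\bs=\mathbf0$, this has the form $\bx^0+X(\by-\bs)$, where $\bx^0=(\gamma(U),1)$. The objective is $\bc^\top\by=y_0$, and $P$ is given by
\begin{align}
&0\le y_0\le1,\qquad y_{k,S}\ge0,\qquad \sum_{S'}y_{k,S'}\le1 &&(k\in[K],\ S\in\cS),\label{eq:box}\\
&\sum_Sy_{k,S}-y_0\le\eta^{r\ell+k}&&(k\in[K]),\label{eq:couple}\\
&\ba_h^\top\bx(\by)\le\eta^h&&(h\in[r\ell]).\label{eq:fun}
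\end{align}
These are $r\ell+KN+2K+2$ inequalities. Their matrix $A$ does not depend on $\eta$. Let $L$ be the total encoding length of $A$, $X$ and $\bx^0$. We take $\eta=2^{-\pi'(L)}$ for a sufficiently large fixed polynomial $\pi'\ge\pi$. In particular, we may assume that $4\ell\eta<\gamma(U)_1\le1$. The whole system can be computed in polynomial time.

For now we keep any redundant inequalities, and circuits refer to the full matrix $A$. Every point $(\bw,z)$ with $z\ge0$ and $\bw\in[0,z]^{r-1}$ satisfies the funnel inequalities strictly. In particular $\bs\in P$, and $\bs$ is a vertex. Given a fractional exact cover $\mu$ of weight at most $K$, define $\bar\by$ by $\bar y_0=1$ and $\bar y_{k,S}=\mu_S/K$. Then $\bx(\bar\by)=\mathbf0$ and $\bar\by\in P$. So the $\bc$-maximal points of $P$ are exactly those with $z=0$.

\begin{claim}\label{cl:simple}
The polytope $P$ is simple and $d$-dimensional, and it has at least $\ell$ facets. The inequalities $y_{k,S}\ge0$ and \eqref{eq:couple} are irredundant.
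\end{claim}
\begin{proof}
We first show that the rows tight at any point of $P$ are linearly independent. Otherwise take a minimal dependency $\sum_i\nu_iA_i=0$ among them. Its multipliers are nonzero and can be chosen with encoding length polynomial in $L$. Tightness gives $\sum_i\nu_ib_i=0$.

The left-hand side is a polynomial in $\eta$ whose coefficients have encoding length polynomial in $L$. Each inequality in \eqref{eq:couple} and \eqref{eq:fun} has its own positive power of $\eta$. If one of them takes part in the dependency, the polynomial is nonzero, which contradicts Observation~\ref{obs:root} once $\pi'$ is large enough. So only rows of \eqref{eq:box} take part. But \eqref{eq:box} is the standard description of a product of simplices, and its tight rows are always independent.

It follows that $P$ is simple and $d$-dimensional, and that every inequality that is tight somewhere on $P$ is irredundant. The inequalities $y_{k,S}\ge0$ are tight at $\bs$. The $k$-th inequality of \eqref{eq:couple} is tight at a point whose only nonzero coordinate is $y_{k,S}=\eta^{r\ell+k}$. This point has $z=1$ and $\bw\in[0,1]^{r-1}$, so it lies in $P$.

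It remains to find a facet on each level $j\in[\ell]$. For $0\le\lambda\le1-\theta_j$, consider the point with $y_0=1-\theta_j$ and $y_{k,S}=\lambda\bar y_{k,S}$. It satisfies \eqref{eq:box} and \eqref{eq:couple}, and its image is $((1-\lambda)\gamma(U),\theta_j)$. For $\lambda=1-\theta_j$ it lies in $P$. For $\lambda=0$ it violates level $j$, since $\gamma(U)_1>4\ell\eta\ge4j\theta_j$. Hence for some $\lambda$ it lies in $P$ and a funnel inequality is tight.

The level of this inequality is at most $j$, by Observation~\ref{obs:levels}(i). If it were less than $j$, then $f_i(\bw)\ge\theta_j/\eta>4j\theta_j$ for some $i$, which violates level $j$. So it equals $j$.
\end{proof}

The next claim is the dichotomy promised in the overview.

\begin{claim}\label{cl:span}
If there is no cover by at most $r^2K$ sets, then $\bx^0$ is not in the span of the images under $X$ of any $r-1$ circuits.
\end{claim}
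\begin{proof}
Suppose that $\bx^0\in V=\operatorname{span}\{X\bg_1,\dots,X\bg_t\}$, where $t\le r-1$, the $\bg_p$ are circuits, and their images are linearly independent. Let $I_p$ be a set of $d-1=KN$ independent rows annihilating $\bg_p$. After scaling, the entries of $\bg_p$ are the signed maximal minors of $A_{I_p}$.

We now regard the coordinates of the weights as indeterminates. The entries of $A$, $X$ and $\bx^0$ become integer polynomials of degree at most one. The minors define polynomial vectors $\bg_p$, and we obtain a polynomial matrix
\[
G=\bigl(\bx^0\ \big|\ X\bg_1\ \big|\ \cdots\ \big|\ X\bg_t\bigr).
\]

We first show that the minors of $G$ of order $t+1$ vanish identically. The only rows of $A$ that involve the weights are the funnel rows $\ba_h^\top X$. Since $X$ has $r$ rows, each $I_p$ contains at most $r$ of them. So $X\bg_p$ has degree at most $r+1$, and the minors of $G$ have degree at most $1+(r-1)(r+1)=R$.

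Measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative, and it is at most $E$ on the entries of $A$, $X$ and $\bx^0$. It is therefore at most $(dE)^{d-1}$ on the entries of $\bg_p$, at most $(dE)^d$ on the entries of $G$, and at most $B$ on the minors of $G$. The minors of order $t+1$ vanish at the chosen weights. By Lemma~\ref{lem:generic}, they vanish identically.

Next we find a weight that does not occur in any $X\bg_p$. Call a pair $(k,S)$ \emph{free} for $I_p$ if the row of $y_{k,S}\ge0$ is not in $I_p$. At the chosen weights, all rows of $A$ other than these $KN$ sign constraints lie in the span of the $r$ rows of $X$ and the $K$ forms $\sum_Sy_{k,S}$. Hence $I_p$ contains at most $K+r$ such rows, and at most $K+r$ pairs are free.

If $(k,S)$ is not free, then $A_{I_p}$ has a row whose only nonzero entry is in column $(k,S)$. So the $(k,S)$-entry of $\bg_p$ is identically zero. Expanding along that row shows that the other entries of $\bg_p$ do not depend on the rest of this column. Consequently, $X\bg_p$ involves $\gamma_u$ only if $u\in S$ for some free pair $(k,S)$. In total at most $(r-1)(K+r)\le r^2K$ sets occur in free pairs, so they miss some element $u\in U$.

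Let $\gamma_u$ range over $\R^{r-1}$, and keep all other weights at their chosen values. The vectors $X\bg_p$ do not change, so they remain a basis of $V$. The minors of order $t+1$ remain zero, so $\bx^0=(\gamma(U),1)$ remains in $V$. But this point ranges over the whole hyperplane $z=1$, which spans $\R^r$. This contradicts $\dim V\le r-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red-high}]
We output $P$ after deleting redundant inequalities by linear programming. Simplicity, (iii) and (iv) follow from the construction and Claim~\ref{cl:simple}.

For~(i), let $S_1,\dots,S_K$ be an exact cover. Define $\by^*$ by $y^*_0=1$ and $y^*_{k,S_k}=1$ for all $k$, with all other coordinates zero. Then $\bx(\by^*)=\mathbf0$, so $\by^*$ lies in $P$ and is optimal. It is a vertex of the polytope \eqref{eq:box}, hence of $P$. As a vector, $\by^*$ is annihilated by the rows of $y_{k,S}\ge0$ with $S\ne S_k$ and by the rows of \eqref{eq:couple}. These $KN$ rows are independent, and none of them was deleted. Thus $\by^*$ is a circuit. The move from $\bs$ along it ends at $\by^*$ because $y_0\le1$.

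For~(ii) we may work with the full system, since deleting inequalities creates no new circuits. We check the assumptions of Theorem~\ref{thm:funnel}. The first holds by construction, and the second is Claim~\ref{cl:span}. For the third, the nonnegativity constraints and \eqref{eq:couple} have slack at most $\eta^{r\ell}$ at $\bs$. The remaining inequalities outside the funnel are $y_0\le1$ and $\sum_Sy_{k,S}\le1$. If one of them is tight at a point of $P$, then $z\le\eta^{r\ell}\le\theta_\ell$ there, using \eqref{eq:couple} in the second case. So every circuit walk satisfies the third assumption, and (ii) follows.

For the last statement, replace the right-hand sides in \eqref{eq:couple} by zero. The matrix is unchanged, the polytope is still full-dimensional near $\bs$, and the points $\bs$, $\bar\by$ and $\by^*$ remain feasible. The proofs of (ii) and (iii) apply as before. The $d-1$ independent inequalities used in (i) are now tight on the whole segment between the vertices $\bs$ and $\by^*$, so this segment is an edge.
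\end{proof}

It remains to construct the polygon of Theorem~\ref{thm:red-plane}. Here $r=2$, and we use the funnel coordinates $(w,z)$ themselves. Assign the first $|U|$ primes greater than $3$ to the elements of $U$. Let $q_S$ be the product of the primes in $S$, and let $T$ be the product of all of them. A product of numbers $q_S$, with repetitions allowed, equals $T$ exactly if the corresponding sets form an exact cover. For $H>2$ and $q>1$, write
\[
\bp^\pm(H)=(\pm H,\,H-2),\qquad\bg^\pm_q=(\pm(q+1),\,-(q-1)).
\]
Let $\bs=\bp^-(5T)$. The polygon $P$ is defined by three groups of inequalities.
\begin{enumerate}
\item The \emph{lower} inequalities are the $2\ell$ funnel inequalities and $\pm w-(4\ell+3)z\le0$.
\item The two \emph{sides} are $\pm w-z\le2$.
\item The \emph{roof} is the concave chain from $\bs$ to $\bp^+(5T)$ made of $2N+2$ segments of equal width. Their slopes are the numbers $\pm\frac{q-1}{q+1}$ for $q\in\{4\}\cup\{q_S\colon S\in\cS\}$, in decreasing order. We require $P$ to lie below the line through each segment.
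\end{enumerate}
The slopes of the roof are distinct and sum to zero, so the chain does end at $\bp^+(5T)$. Its rows are $(\pm(q-1),q+1)$. Up to positive scaling, the monotone circuits are $(\pm1,-1)$ and the vectors $\bg_q^\pm$ with $q$ in
\[
\mathcal Q=\{q_S\colon S\in\cS\}\cup\{4\}\cup\Bigl\{\tfrac{2j}{2j-1}\colon j\in[\ell+1]\Bigr\}.
\]

Let $L$ be a polynomial bound on the total encoding length of $A$, the identity matrix, and any one point $\bp^\pm(5T/(q_1\cdots q_n))$ with $n\le\ell$ and $q_i\in\mathcal Q$. This bound does not depend on $\eta$. Set $\eta=\min\{2^{-\pi(L)},1/(4\ell+3)\}$.

The last two lower inequalities imply that $z\ge0$ on $P$, and that the origin is the unique optimum. Let $\beta_1,\dots,\beta_\ell$ be the right-hand sides of the funnel inequalities on one side of the $z$-axis. On that side, consecutive bounding lines meet at
\[
z=\frac{2-\beta_1}2,\ \frac{\beta_1-\beta_2}4,\ \dots,\ \frac{\beta_{\ell-1}-\beta_\ell}4,\ \frac{\beta_\ell}4.
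\]
Since $\beta_{j+1}=\eta^2\beta_j$, these values lie in $(0,1)$ and strictly decrease. The roof lies in the region $|w|\le5T$, $z\ge5T-2$. Hence every inequality defines an edge, and $P$ has $2\ell+2N+6$ edges.

Two facts will be used repeatedly. By the first level of the funnel, every point $\bp^\pm(H)$ of $P$ has $H\ge3-\eta/2$. Moreover,
\begin{equation}\label{eq:cross}
\bp^\mp(H)+\tfrac Hq\,\bg_q^\pm=\bigl(\pm\tfrac Hq,\ \tfrac Hq-2\bigr),
\end{equation}
so crossing from one side to the other along $\bg_q^\pm$ divides $H$ by $q$.

\begin{claim}\label{cl:stay}
A monotone circuit move that starts on a lower edge is blocked by a lower inequality.
\end{claim}
\begin{proof}
The starting point satisfies $3z\le|w|\le z+2$, so $z\le1$ and the roof is out of reach. Suppose that it lies on a left lower edge; the other case is analogous. Then $w\le0$, and a feasible monotone circuit is a positive multiple of $(\lambda,-1)$ with $1\le\lambda\le4\ell+3$. The left side does not block such a direction. A move ending on the right side would increase $w$ by more than $2$, while decreasing $z$ by at most $\eta/2$. This is impossible, since $\lambda\eta\le1$.
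\end{proof}

\begin{claim}\label{cl:parallel}
Let $H=5T/(q_1\cdots q_n)$ with $q_i\in\mathcal Q$. If $\bp^+(H)$ or $\bp^-(H)$ lies in $P$ and is parallel to a circuit, then there is an exact cover.
\end{claim}
\begin{proof}
We have $H>5/2$. Since $0<H-2<H$, the point is not parallel to $(\pm1,-1)$. So $\frac H{H-2}=\frac{q+1}{q-1}$ for some $q\in\mathcal Q$, which means $H=q+1$. As $H>5/2$, it follows that $H=3$, $H=5$, or $H=q_S+1$ for some $S$.

In lowest terms, all members of $\mathcal Q$ have odd denominators, and only the $q_S$ have odd numerators. Since $5T$ is odd and $H$ is an integer, every $q_i$ is of the form $q_S$. Thus $H$ divides $5T$. This excludes $H=3$ and the even values $q_S+1$. Hence $H=5$ and $q_1\cdots q_n=T$, which gives an exact cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red-plane}]
The construction takes polynomial time, and (iii) can be read off from the rows.

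For~(i), let $S_1,\dots,S_K$ be an exact cover. Starting at $\bs$, cross between the sides using $q_{S_1},\dots,q_{S_K}$. All points $\bp^\pm(H)$ with $5\le H\le5T$ lie in $P$. So by \eqref{eq:cross} these are monotone circuit moves, and they end at $\bp^\mp(5)=(\mp5,3)$. One more move, along $\bg_4^\pm=(\pm5,-3)$, reaches the origin.

For~(ii), suppose that there is no exact cover, but that a monotone circuit walk $W$ of length at most $\ell$ leads from $\bs$ to the origin. Since $z$ strictly decreases, no move is blocked by the roof. Consider the longest initial part of $W$ in which every move is blocked by a side. Each of its moves goes from one side to the other. None of them uses $(\pm1,-1)$, because the lines through the two sides meet outside $P$. By \eqref{eq:cross}, this part ends at a point $\bs'=\bp^\pm(5T/(q_1\cdots q_n))$ with $n\le\ell$ and $q_i\in\mathcal Q$.

The point $\bs'$ is not the origin, so $W$ continues. Its next move is blocked by a lower inequality, and by Claim~\ref{cl:stay} so are all later moves. By Observation~\ref{obs:levels}(i), the two lower inequalities outside the funnel are tight only at points with $z<\theta_\ell$. By Claim~\ref{cl:parallel}, $\bs'$ is not parallel to a circuit. Theorem~\ref{thm:funnel} therefore applies to the rest of $W$, with $r=2$, $X=I$ and starting point $\bx^0=\bs'$. It shows that the rest of $W$ has length greater than $\ell$, a contradiction.
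\end{proof}

\section{Concluding remarks}

Assuming $\mathsf P\ne\mathsf{NP}$, the best polynomial-time approximation factor for \textsc{Shortest Monotone Circuit Walk} now lies between $(1-\eps)m$ and $O(md\log d)$. A superlinear gap would require polytopes whose monotone circuit distances are superlinear in the number of facets. In another direction, the funnel relies on right-hand sides with polynomially many bits. Remark~\ref{rem:polygons} shows that large numbers are needed in the plane, but it says nothing about growing dimension.

\begin{question}
Is there a constant $\delta>0$ such that the factor $\delta m$ is \NP-hard to achieve when $A$, $\bb$ and $\bc$ are integral with polynomially bounded entries?
\end{question}

\appendix
\section{Deferred proofs}\label{sec:deferred}

The proof of Theorem~\ref{thm:upper} follows Natura~\cite{Nat}. The extrapolation step is his, and trapped inequalities go back to Dadush, Koh, Natura, and V\'egh~\cite{DKNV}. We only change the accounting: decompositions are bounded by the dimension, and progress is measured by the objective.

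We use the standard conformal decomposition; see~\cite[Lemmas~2.2 and~2.3]{Nat}. In our notation it states that every $\bv\in\R^d$ is a sum of at most $d$ circuits $\bg$, each of which has $A_i\bg$ between $0$ and $A_i\bv$ for all $i$. For rational input, such a sum can be found in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute an optimal vertex $\bt$, and let $\varphi(\bx)=\bc^\top(\bt-\bx)$. Call inequality $i$ \emph{trapped} at $\bx\in P$ if $\sigma_i(\bx)\le d\,\sigma_i(\bt)$.

Let $\bx\in P$ be non-optimal, and let $\by\in\R^d$ satisfy $\varphi(\by)=0$. To \emph{aim at $\by$} means the following. Decompose $\by-\bx$, choose a summand $\bg$ with $\bc^\top\bg\ge\varphi(\bx)/d$, and go to $\bx'=\bx+\alpha\bg$ with $\alpha\ge0$ maximal subject to $\bx'\in P$. Since $\varphi\ge0$ on $P$, we have $\alpha\le d$. Thus, for every $i$,
\begin{equation}\label{eq:aim}
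\sigma_i(\bx')=\sigma_i(\bx)+\mu_i\bigl(\sigma_i(\by)-\sigma_i(\bx)\bigr)\qquad\text{with }\mu_i\in[0,d].
\end{equation}
If we aim at $\bt$, then $\bx+\bg\in P$. So $\alpha\ge1$ and $\varphi(\bx')\le(1-1/d)\varphi(\bx)$. In this case \eqref{eq:aim} gives $\sigma_i(\bx')\le\max\{\sigma_i(\bx),d\,\sigma_i(\bt)\}$, so trapped inequalities stay trapped.

We work in phases, and stop as soon as an optimum is reached. A phase starts at a point $\bu$ and aims at $\bt$ for $\lceil d\ln(5d^2)\rceil$ moves. It arrives at a point $\bx$ with $\rho:=\varphi(\bx)/\varphi(\bu)\le1/(5d^2)$. If a new inequality has become trapped, the phase ends. Otherwise we make one more move, aiming at
\[
\by=(1-\lambda)\bq+\lambda\bt,\qquad\text{where }\lambda=\frac1{2d}\text{ and }\bq=\bx+\frac\rho{1-\rho}(\bx-\bu).
\]
Note that $\varphi(\bq)=\varphi(\by)=0$.

Let $i$ be trapped at $\bx$, and hence at $\bu$. Since $\rho/(1-\rho)\le1/(4d^2)$, we have $|\sigma_i(\bq)-\sigma_i(\bx)|\le\lambda\sigma_i(\bt)/2$. Therefore
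\[
\sigma_i(\by)-\sigma_i(\bx)=\lambda\bigl(\beta_i-\sigma_i(\bx)\bigr)\qquad\text{for some }\beta_i\in\bigl[\tfrac12\sigma_i(\bt),\tfrac32\sigma_i(\bt)\bigr].
\]
By \eqref{eq:aim}, $\sigma_i(\bx')$ is a convex combination of $\sigma_i(\bx)$ and $\beta_i$, with weight at least $1/2$ on $\sigma_i(\bx)$. So $i$ stays trapped. Moreover, if $A_i\bg>0$, then $\sigma_i(\bx)>\beta_i\ge0$, and hence $\sigma_i(\bx')>0$.

The inequality that limits $\alpha$ is therefore not trapped at $\bx$. Its slack at $\bx$ is positive, so $\alpha>0$, and it is trapped at $\bx'$. Thus every completed phase traps a new inequality, and there are at most $m+1$ phases of $O(d\log d)$ moves each. By Lemma~\ref{lem:slack}, all points of the walk have polynomial encoding length.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:polygons}]
For the first statement, choose coordinates with $\bc=(1,0)^\top$. Let the upper and lower boundary chains have $a$ and $b$ non-vertical edges, so that $a+b\le m$, and assume that $\bs$ lies on the upper chain. Following this chain takes at most $a$ moves. Unless $\bs$ is optimal or already on the lower chain, we can instead move parallel to the last upper edge. By concavity, this move ends at an optimum or on the lower chain, from where $b$ moves suffice. So $d^P_\bc(\bs)\le\min\{a,b+1\}\le(m+1)/2$.

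For the second statement, use the original coordinates and the notation of the previous proof. By Cramer's rule, $\varphi$ lies between $m^{-O(1)}$ and $m^{O(1)}$ at every non-optimal vertex. Each move aiming at $\bt$ at least halves $\varphi$. After $O(\log m)$ such moves we are at a boundary point that is better than every non-optimal vertex. It lies on an edge with an optimal endpoint, so at most one more move is needed.
\end{proof}

\end{document}
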